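# Near Optimal Online Control with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic control of the system $x_{t+1}=A_tx_t+B_tu_t+w_t$ with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, where the matrices $(A_t,B_t)$ are i.i.d. with an unknown law. The learner sees one trajectory of length $T$ and knows one mean-square stabilizing gain. We give an algorithm, QuietProbe, and matching lower bounds on the expected regret.

If the matrices have four moments and $T$ exceeds a polynomial in the dimensions, the minimax regret is of order $d_ud_x\sqrt{r_TT}$, where $r_T=\max\{\sqrt{d_x},\,d_x(d_u^2/T)^{1/d_x}\}$. This equals $d_ud_x^{3/2}\sqrt T$ at polynomial horizons and $d_ud_x^{5/4}\sqrt T$ at very long ones. Both exceed the rate $d_u\sqrt{d_xT}$ for additive noise.

If the matrices have only $p>2$ moments, we determine the exponent of $T$, which depends on the state dimension. Regret $\sqrt T$ is attainable up to logarithms if and only if $p\ge4-8/(d_x+6)$. Finally, without a known stabilizing gain, the expected regret can be exponential in $T$.

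## 1 Introduction

The linear quadratic regulator (LQR) is a basic model of reinforcement learning with continuous states and actions. Its regret is well understood when the noise is additive. In many systems, however, the noise grows with the state and the input. Examples include actuators with random gain, control over lossy networks, and portfolios with random returns. The optimal controller then depends on the law of the noise, so the learner must estimate the noise as well as the dynamics.

We consider the classical model for this situation (Wonham, 1967; Athans et al., 1977; De Koning, 1982):
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,\qquad w_t\sim\mathcal N(0,I).\tag{1}$$
The matrices $F_t=[A_t\ B_t]$ are i.i.d., unobserved, and independent of the $w_t$. Their law is unknown. The learner pays $x_t^\top Qx_t+u_t^\top Ru_t$ at each step.

Even under optimal control, the state can have power-law tails (Kesten, 1973) with barely more than two moments. The analyses for additive noise rely on light-tailed states and do not apply. To our knowledge, no regret bound was known for (1) on a single trajectory, and the optimal rate was open.

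### 1.1 Contributions

Define
$$r_T=\max\Big\{\sqrt{d_x},\ d_x\Big(\frac{d_u^2}{T}\Big)^{1/d_x}\Big\},\qquad \beta=\max\Big\{\frac12,\ 1-\Big(\frac{p}{2(p-2)}+\frac{d_x}{d_x+2}\Big)^{-1}\Big\}.\tag{2}$$

**Theorem 1 (Main result, informal).** *Suppose that $F_t$ has $p>2$ moments and a mean-square stabilizing gain is known. For $p\ge4$, the minimax regret is $\Theta(d_ud_x\sqrt{r_TT})$, with dimension-free constants. For every $p>2$ and fixed dimensions, it is $T^\beta$ up to logarithmic factors.*

For a scalar state, for example, the regret is $\sqrt T$ when $p\ge20/7$ and $T^{(8-p)/(5p-4)}$ when $2<p<20/7$.

**Upper bound.** QuietProbe alternates between evaluating its current gain and improving it by a Newton step. Evaluation needs no exploration. For improvement, the algorithm waits until the state is unusually small and only then perturbs the input. The multiplicative noise is small at such times, so a cheap perturbation is informative. Under heavy tails, it measures different parts of the tail of $F_t$ at states of different sizes.

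**Lower bound.** One family of systems gives both lower bounds. These systems have $\mathbb EF_t=0$, so the bounds hold even when the mean dynamics are known. The proof accounts for the small states that a learner could exploit.

**Necessity of a stabilizing gain.** We give two scalar systems, each mean-square stabilizable, such that every algorithm has exponential expected regret on one of them.

### 1.2 Related Work

For additive noise, $\sqrt T$ regret was obtained by Abbasi-Yadkori and Szepesvári (2011), and efficiently by Cohen et al. (2019) and Mania et al. (2019). Simchowitz and Foster (2020) showed that the optimal rate is $d_u\sqrt{d_xT}$, up to logarithms and system constants.

For multiplicative noise, Gravell et al. (2021) prove convergence of policy gradient, and Xing et al. (2022) identify the system from many trajectories. Coppens and Patrinos (2022) obtain a controller with suboptimality $O(1/N)$ from $N$ samples and leave the single-trajectory analysis open. Di and Lamperski (2021) and the preprint arXiv:2612.34540 study identification from one trajectory. The latter lists adaptive control as future work. The closest regret bound that we know is that of Huang et al. (2024), who obtain $N^{3/4}$ over $N$ episodes in a continuous-time model with a scalar state.

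Several ingredients are standard. The Newton step is policy iteration (Hewer, 1971; Krauth et al., 2019). Falling back on a known stabilizing gain appears in Cassel et al. (2020). Our heavy-tailed estimator is a form of multilevel Monte Carlo (Giles, 2008). The reduction from regret to estimation over a hypercube follows Simchowitz and Foster (2020).

In heteroscedastic regression, Chaudhuri et al. (2017) actively select covariates with small noise. Baby et al. (2023) show that rare covariates of this kind determine the minimax rate, and they count such covariates separately in their lower bound.

### 1.3 Organization

Section 2 states the problem and a coarse estimator. Section 3 gives two estimators of the policy gradient, which Section 4 uses to build QuietProbe. Section 5 states the main results, and Section 6 explains the proofs. The full proofs are in the appendices.

### 1.4 Notation

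We write $\|\cdot\|$ for the Euclidean norm, the spectral norm, and the norm that the spectral norm induces on linear maps of symmetric matrices. Let $\|v\|_P^2=v^\top Pv$, $d=d_x+d_u$, $\Lambda=\log T$ and $h=\lceil\Lambda^2\rceil$.

The constants $c,C$, and those hidden by $\lesssim$, depend only on the parameters $\kappa,p$ defined below. In statements for *fixed dimensions* they may also depend on $d$. The notation $\tilde O$ hides a factor $C(d\Lambda)^C$. An event is *negligible* if it has probability at most $e^{-c\Lambda^2}$. It holds *w.o.p.* (with overwhelming probability) if its complement is negligible.

In the upper bounds we assume $T\ge d^{C'}$ for a large constant $C'$, chosen last. Every term $\tilde O(T^{-c})$ is then as small as needed. We also replace $p$ by $\min\{p,4\}$ there, which does not change $\beta$, and we put $a=1-2/p$.

## 2 Problem Formulation and Preliminaries

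Write $z=(x,u)$, and let $F=[A\ B]$ be a copy of $F_t$. For a gain $K\in\mathbb R^{d_u\times d_x}$ and a symmetric matrix $P$, define
$$F_K=A+BK,\qquad \mathcal F(P)=\mathbb E[F^\top PF],\qquad \mathcal L_K(P)=\mathbb E[F_K^\top PF_K].$$
The gain is *mean-square stabilizing* if $\mathcal L_K$ has spectral radius below one. Its value matrix and stationary state covariance are then
$$P_K=(I-\mathcal L_K)^{-1}(Q+K^\top RK),\qquad \Sigma_K=(I-\mathcal L_K^*)^{-1}(I).$$

The class $\mathcal S(\kappa,p)$ consists of all choices of $Q$, $R$, a law of $F$, and a mean-square stabilizing gain $K_0$ such that
$$I\preceq Q,R\preceq\kappa I,\qquad \|P_{K_0}\|\le\kappa,\qquad (\mathbb E\|Fz\|^p)^{1/p}\le\kappa\|z\|\ \text{ for all }z.$$
The entries of $F$ may be arbitrarily dependent. The learner knows $Q,R,K_0,\kappa,p$ and $T$. With $J^*$ the optimal average cost, its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-TJ^*.$$
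We write $\mathrm{Reg}_T^*$ for the infimum over algorithms of the supremum of $\mathrm{Reg}_T$ over $\mathcal S(\kappa,p)$.

### 2.1 The optimal controller

We use the following standard facts (De Koning, 1982). The Riccati map
$$\mathcal R(P)=\min_K\{Q+K^\top RK+\mathcal L_K(P)\}$$
is the Schur complement of the $uu$ block in $\mathrm{diag}(Q,R)+\mathcal F(P)$. It has a fixed point $P^*$ with $I\preceq P^*\preceq P_{K_0}$, and $J^*=\operatorname{tr}P^*$. Put $H^*=R+\mathcal F(P^*)_{uu}$ and $K^*=-(H^*)^{-1}\mathcal F(P^*)_{ux}$. Then
$$x^\top Qx+u^\top Ru+z^\top\mathcal F(P^*)z=\|x\|_{P^*}^2+\|u-K^*x\|_{H^*}^2.\tag{3}$$
Summing (3) along the trajectory gives
$$\mathrm{Reg}_T\lesssim\mathbb E\sum_{t=1}^T\|u_t-K^*x_t\|^2.\tag{4}$$

Let $\Sigma^*=\Sigma_{K^*}$. We measure errors in gains by $\|\Delta\|_\Sigma^2=\operatorname{tr}(\Delta\Sigma^*\Delta^\top)$. Note that $\Sigma^*\succeq I$, $\operatorname{tr}\Sigma^*\le J^*\le\kappa d_x$ and $\|K^*\|,\|K_0\|\le\sqrt\kappa$.

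### 2.2 Sampling from a stable loop

Call $K$ *stable* if $\|K\|\le3\sqrt\kappa$ and $\mathcal L_K(P)\preceq P-I/2$ for some *certificate* $P$ with $I\preceq P\preceq\kappa I$. A stable gain has a stationary state law $\mu_K$ (Lemma 8).

A *$K$-sample* takes $h$ time steps. We play the gain $K$ for $h-1$ steps and call the resulting state $x$. We then choose an amplitude $s\ge0$, draw $\nu\sim\mathcal N(0,I_{d_u})$, and play $Kx+s\nu$. We record $x$, $\nu$ and the next state
$$x'=F_Kx+sB\nu+w.$$
If $s>0$, the sample is a *probe*, and its *price* is $s^2d_u$.

Samples are *ideal* if each $x$ is drawn from $\mu_K$ independently of the past. We analyze the estimators on $N$ ideal samples, with $K$ stable and $T^{1/4}\le N\le T$. Appendix C transfers the results to the actual trajectory.

### 2.3 Coarse estimation by truncated least squares

Suppose that all samples have $s=1$, or that all have $s=0$. In the first case put $\zeta=(x,\nu)$ and $D=[F_K\ B]$. In the second put $\zeta=x$ and $D=F_K$. In both cases $x'=D\zeta+w$.

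Let $C_0=324(4\kappa^2+1)$. Keep the samples with $\|\zeta\|^2\le C_0\dim\zeta$, and regress
$$x'x'^\top\mathbb 1\{\|x'\|\le N^{1/p}\}-I$$
linearly on the symmetric matrix $\zeta\zeta^\top$. Output the adjoint of the fitted linear map.

**Theorem 2 (Truncated least squares).** *W.o.p., the output is within $\tilde O(N^{-a})$ of the map $P\mapsto\mathbb E[D^\top PD]$.*

With $s=0$, this estimates $\mathcal L_K$. With $s=1$, it estimates $\mathcal F$ after the known change of variables $\nu=u-Kx$.

## 3 Estimating the Policy Gradient from Quiet States

Let $G_K(P)=\mathbb E[B^\top PF_K]$. By the definition of $K^*$,
$$RK+G_K(P^*)=H^*(K-K^*).\tag{5}$$
So an estimate of $G_K(P)$, for $P$ near $P^*$, tells us how to correct $K$. Probes reveal this matrix through the identity
$$\mathbb E\big[\|x'\|_P^2\,\nu\,\big|\,x\big]=2s\,G_K(P)x.\tag{6}$$

Put $M=2Nh$, which will be the length of an epoch. Consider a routine that takes $N$ ideal $K$-samples and outputs $\hat G$. We say that it has *budget* $\mathcal C(M)$ if, for every stable $K$ and every $P$ with $I/2\preceq P\preceq2\kappa I$,
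$$\mathbb E[\text{total price}]\le\mathcal C(M),\qquad M\cdot\mathbb E\min\{1,\|\hat G-G_K(P)\|_\Sigma^2\}\le\mathcal C(M).$$

### 3.1 Estimating $G_K(P)$ when the noise has four moments

> **Algorithm 1: Single-scale probing**
>
> 1. Set $\bar n=\lceil d_ud_x\sqrt M\rceil$ and
> $$\sigma=\min\Big\{1,\max\big\{d_x^{-1/4},\,e^{\kappa^2}(8\bar n/N)^{1/d_x}\big\}\Big\},\quad r=\sigma^2d_x,\quad n=\big\lceil d_ud_x\sqrt{M/r}\,\big\rceil.$$
> 2. Accept each state $x$ with probability $\exp\big(-(\sigma^{-2}-1)\|x\|^2/2\big)\,\mathbb 1\{\|x\|^2\le C_0r\}$.
> 3. Probe the first $n$ accepted states with $s=\sqrt{r/d_u}$, and use $s=0$ at all other states. For each probe, form $Z=(\|x'\|_P^2-\operatorname{tr}P)\,\nu/(2s)$.
> 4. Output $\hat G=(\sum Zx^\top)(\sum xx^\top)^{-1}$, where the sums run over the probes.

**Theorem 3 (Single-scale probing).** *If $p\ge4$, Algorithm 1 has budget $Cd_ud_x\sqrt{r_MM}$.*

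### 3.2 Estimating $G_K(P)$ when the noise is heavy tailed

Let $\mathbb B$ be the unit ball of $\mathbb R^{d_x}$, with volume $|\mathbb B|$, and let $f_0=(2\pi)^{-d_x/2}e^{-1-2\kappa^2d_x}$. Set
$$\varepsilon=N^{-(1-\beta)/2},\qquad J=\Big\lceil\frac{\log_2(1/\varepsilon)}{p-2}\Big\rceil,\qquad N'=\Big\lfloor\frac N{J+2}\Big\rfloor,$$
$$L_j=2^j,\qquad n_j=\frac{L_j^{4-p}}{\varepsilon^2},\qquad \sigma_j=\max\Big\{\frac1{L_j},\Big(\frac{n_j}N\Big)^{1/d_x}\Big\},\qquad q_j=\frac{n_j}{N\sigma_j^{d_x}}.$$
Define $W_0(y)=\|y\|_P^2$, and $W_j(y)=(\|y\|_P^2-\Lambda^2L_j^2)_+$ for $j\ge1$.

> **Algorithm 2: Multiscale probing**
>
> 1. Take $N'$ samples with $s=0$ and states $x^{(k)}$. Form the density estimate
> $$\hat f(x)=\max\Big\{f_0,\ \frac1{N'}\sum_k\prod_{l=1}^{d_x}\frac{\sin\big(\Lambda(x_l-x^{(k)}_l)\big)}{\pi(x_l-x_l^{(k)})}\Big\}.$$
> 2. For each $j=0,\dots,J$, take $N'$ new samples. If $\|x\|\le\sigma_j$, probe with probability $q_j$ and amplitude $\sigma_j$. Use $s=0$ otherwise.
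> 3. For each probe at level $j$, put $\bar x=x/\sigma_j$. Using fresh Gaussian noise, form
> $$y_j=x'/\sigma_j+\mathcal N\big(0,(L_j^2-\sigma_j^{-2})I\big),\qquad y_{j+1}=y_j+\mathcal N(0,3L_j^2I),$$
> and set $U_j=W_j(y_j)-W_{j+1}(y_{j+1})$.
> 4. Output
> $$\hat G=\sum_{j=0}^J\frac{d_x+2}{2|\mathbb B|N'q_j\sigma_j^{d_x}}\sum_{\text{probes at level }j}\frac{U_j\,\nu\bar x^\top}{\hat f(x)}.$$

**Theorem 4 (Multiscale probing).** *For fixed dimensions and any $p>2$, Algorithm 2 has budget $C\Lambda^CM^\beta$.*

## 4 Algorithm

The main algorithm alternates between the estimators of Sections 2.3 and 3 in epochs of doubling length. Throughout, the inverse of a singular map is read as zero.

> **Algorithm 3: QuietProbe**
>
> 1. **Warm-up.** Take $N_1=\lceil T^{1/4}\rceil$ $K_0$-samples with $s=1$, and compute $\hat{\mathcal F}$ by truncated least squares. Starting from $0$, iterate the Riccati map $h$ times with $\hat{\mathcal F}$ in place of $\mathcal F$. Call the result $\hat P_0$, and set
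> $$\hat H=R+\hat{\mathcal F}(\hat P_0)_{uu},\qquad K_1=-\hat H^{-1}\hat{\mathcal F}(\hat P_0)_{ux}.$$
> If $\|K_1\|>2\sqrt\kappa$, reset $K_1$ to $K_0$.
> 2. **Epochs.** For $i=1,2,\dots$ until time $T$, with $N_i=2^{i-1}N_1$:
>    - Take $N_i$ $K_i$-samples with $s=0$, and compute $\hat{\mathcal L}$ by truncated least squares. Set $\hat P_i=(I-\hat{\mathcal L})^{-1}(Q+K_i^\top RK_i)$.
>    - Run Algorithm 1 or 2 with $P=\hat P_i$ on $N_i$ new $K_i$-samples, obtaining $\hat G_i$.
>    - Let $K'=K_i-\hat H^{-1}(RK_i+\hat G_i)$. Set $K_{i+1}=K'$ if $\|K'-K_1\|\le T^{-a/8}$, and $K_{i+1}=K_1$ otherwise.
> 3. **Delayed fallback.** Let $\tau$ be the first time at which $\|x_t\|>T^2$, and let $\ell=\lceil4\kappa\Lambda\rceil$. At time $\tau+\ell$, abandon the steps above and play $K_0$ until the end.

With either subroutine, the number of arithmetic operations is polynomial in $d$ and $T$.

## 5 Main Results

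Our first result gives the dependence on all of $d_x,d_u$ and $T$, with no logarithmic gap.

**Theorem 5 (Four moments).** *Let $p\ge4$ and $\kappa\ge\sqrt p$. There are a universal $c>0$ and a constant $C=C(\kappa)$ such that, for all $d_x,d_u$ and all $T\ge d^C$,*
$$c\,d_ud_x\sqrt{r_TT}\le\mathrm{Reg}_T^*\le C\,d_ud_x\sqrt{r_TT}.$$
*QuietProbe with Algorithm 1 attains the upper bound.*

The rate is $d_ud_x^{3/2}\sqrt T$ when $T\le e^{O(d_x)}$. It is $d_ud_x^{5/4}\sqrt T$ when $T\ge d_u^2d_x^{d_x/2}$. Our second result covers all moment conditions.

**Theorem 6 (Any $p>2$ moments).** *Fix $d_x,d_u$, $p>2$ and $\kappa\ge\sqrt p$. For all large $T$,*
$$c\,T^\beta\le\mathrm{Reg}_T^*\le C\,T^\beta(\log T)^C.$$
*QuietProbe with Algorithm 2 attains the upper bound. Moreover, $\beta=1/2$ if and only if $p\ge4-8/(d_x+6)$.*

The last result shows that the assumption of a known stabilizing gain cannot simply be dropped.

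**Theorem 7 (No known stabilizing gain).** *Consider the two scalar systems with $Q=R=1$, $A_t=4/3$, and $B_t\sim\mathcal N(1,1)$ or $B_t\sim\mathcal N(-1,1)$. Each is mean-square stabilizable. Every algorithm that is not told which system it faces has regret $\Omega(1.07^T)$ on one of them.*

## 6 Key Ideas behind Proofs

This section gives intuition only.

### 6.1 Quiet states: Theorems 3 and 5

Suppose that the state and the perturbation both have squared norm about $r$. The part of $\|x'\|_P^2$ that carries the signal (6) is proportional to $r$. The multiplicative noise causes fluctuations of order $r$, and the additive noise causes fluctuations of order $\sqrt{d_x}$. Lowering $r$ to $\sqrt{d_x}$ therefore lowers the price of a probe and loses no information.

The obstacle is that such states are rare. They occur at a fraction of roughly $(r/d_x)^{d_x/2}$ of the times. The value $r_T$ is the smallest useful $r$ at which enough of them occur. With $n$ probes, the regret is about $nr_T+Td_u^2d_x^2/n$.

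### 6.2 Many scales: Theorems 4 and 6

An event on which $F$ has size $L$ is visible above the additive noise once $\|z\|\ge1/L$. Larger events are rarer, but cheaper probes detect them.

To reach accuracy $\varepsilon$, we must see events of probability $\varepsilon^{1/a}$. This takes $n=\varepsilon^{-1/a}$ probes. The smallest $n$ states among $T$ have squared norm about $(n/T)^{2/d_x}$. The bulk of the law of $F$ also needs $\varepsilon^{-2}$ probes of constant price. The regret is therefore about
$$\varepsilon^{-2}+n(n/T)^{2/d_x}+T\varepsilon^2,$$
whose minimum over $\varepsilon$ is of order $T^\beta$.

### 6.3 The delayed fallback

A bad gain has negligible probability but exponential cost, so some fallback is needed. Under a good gain, however, rare large states can account for much of the expected cost, and switching to $K_0$ at such a state may be expensive. Waiting $O(\log T)$ steps lets a good gain damp the excursion in mean square. A bad gain can increase the cost only polynomially in that time.

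### 6.4 Lower bound

The hard systems hide the optimal gain in the correlation between $A_t$ and $B_t$. Their noise points in a uniformly random direction, so only the norm of the next state is informative. We bound the information from a small state by a constant, and the information from any other state by the price of the input. The additive noise limits the number of small states under every policy.

## 7 Conclusion and Discussion

We determined the minimax regret of online LQR with multiplicative noise. With four moments, it is polynomially larger in $d_x$ than for additive noise. With fewer moments, even the exponent of $T$ can depend on $d_x$.

Theorem 6 has a polylogarithmic gap, and its constants are not polynomial in the dimension. Our algorithm also uses the value of $p$ and the Gaussian law of the additive noise. Removing these restrictions remains open.

## References

- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
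- M. Athans, R. Ku and S. Gershwin. The uncertainty threshold principle. IEEE Trans. Automatic Control, 1977.
- D. Baby, A. Das, D. Nagaraj and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. COLT, 2023.
- A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
- K. Chaudhuri, P. Jain and N. Natarajan. Active heteroscedastic regression. ICML, 2017.
- A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
- P. Coppens and P. Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062, 2022.
- W. L. De Koning. Infinite horizon optimal control of linear discrete time systems with stochastic parameters. Automatica, 1982.
- B. Di and A. Lamperski. Confidence bounds on identification of linear systems with multiplicative noise. ACC, 2021.
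- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- B. Gravell, P. Mohajerin Esfahani and T. Summers. Learning optimal controllers for linear systems with multiplicative noise via policy gradient. IEEE Trans. Automatic Control, 2021.
- G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. IEEE Trans. Automatic Control, 1971.
- Y. Huang, Y. Jia and X. Y. Zhou. Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. Preprint, 2024.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Mathematica, 1973.
- K. Krauth, S. Tu and B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. NeurIPS, 2019.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
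- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- W. M. Wonham. Optimal stationary control of a linear system with state-dependent noise. SIAM J. Control, 1967.
- Y. Xing, B. Gravell, X. He, K. H. Johansson and T. Summers. Identification of linear systems with multiplicative noise from multiple trajectory data. Automatica, 2022.
- Two-stage least-squares identification of linear systems with multiplicative noise. arXiv:2612.34540, 2026.

## Appendix A. Stability and Coarse Estimation

### A.1 Technical Lemmas

**Lemma 8 (Stable gains).** *Let $\rho=1-1/(2\kappa)$. Parts 1–3 hold for every stable $K$.*

1. *We have $\mathcal L_K^j(I)\preceq\kappa\rho^jI$, $\|(I-\mathcal L_K)^{-1}\|\le2\kappa^2$ and $\operatorname{tr}\Sigma_K\le2\kappa^2d_x$.*
2. *The closed loop has a stationary law $\mu_K$. It is the law of $m+g$, where $g\sim\mathcal N(0,I)$ is independent of $m$ and $\mathbb E\|m\|^2\le2\kappa^2d_x$.*
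3. *After $j\ge1$ steps from $x$, the state law is within $C\rho^{j/2}(\|x\|+\sqrt{d_x})$ of $\mu_K$ in total variation.*
4. *The gain $K_0$ is stable, with certificate $P_{K_0}$. If $\Delta=K-K^*$ satisfies $\|\Delta\|\le c/d$, then $K$ is stable with certificate $P^*$. In that case $\|P_K-P^*\|\lesssim\|\Delta\|^2$ and $\Sigma_K\preceq2\Sigma^*$.*

*Proof.* A certificate $P$ satisfies $\mathcal L_K(P)\preceq\rho P$. Since $\mathcal L_K$ preserves the semidefinite order, part 1 follows.

For part 2, take i.i.d. copies $F_K^{(i)}$ and $w^{(j)}$. The series $\sum_{j\ge0}F_K^{(1)}\cdots F_K^{(j)}w^{(j)}$ converges in $L^2$, and its law is stationary. Let $g$ be its first term.

For part 3, drive a chain from $x$ and a stationary chain from $\tilde x$ by the same noise. Before the last additive noise is applied, their difference has second moment at most $\kappa\rho^j\mathbb E\|x-\tilde x\|^2$. Now use $\mathrm{TV}(\mathcal N(m,I),\mathcal N(m',I))\le\|m-m'\|$.

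The claim about $K_0$ follows from the definition of $P_{K_0}$. For other gains, (3) gives
$$Q+K^\top RK+\mathcal L_K(P^*)=P^*+\Delta^\top H^*\Delta.$$
This proves stability for small $\Delta$. It also gives $P_K-P^*=(I-\mathcal L_K)^{-1}(\Delta^\top H^*\Delta)$. Finally,
$$\Sigma_K-\Sigma^*=(I-\mathcal L_K^*)^{-1}(\mathcal L_K^*-\mathcal L_{K^*}^*)(\Sigma^*).$$
By duality, this has trace norm at most $C\|\Delta\|\operatorname{tr}\Sigma^*\le1$. Since $\Sigma^*\succeq I$, we get $\Sigma_K\preceq2\Sigma^*$. ∎

**Lemma 9 (Discarding large states).** *Let $\zeta=m+g\in\mathbb R^k$, where $g\sim\mathcal N(0,I)$ is independent of $m$ and $\mathbb E\|m\|^2\le2\kappa^2k$. Let $\chi=\mathbb 1\{\|\zeta\|^2\le C_0k\}$. Then, for every symmetric $S$,*
$$\mathbb E\chi\ge\tfrac14,\qquad \mathbb E[\chi\zeta\zeta^\top]\succeq\tfrac14I,\qquad \mathbb E[\chi(\zeta^\top S\zeta)^2]\ge\tfrac12\|S\|_F^2.$$

*Proof.* With probability at least $1/2$, we have $\|m\|^2\le4\kappa^2k$. Condition on such an $m$. Markov's inequality gives $\mathbb P(\chi=0)\le1/324$.

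Let $q$ be a polynomial of degree at most two in $\zeta$. Gaussian hypercontractivity gives $(\mathbb Eq^4)^{1/2}\le9\,\mathbb Eq^2$. By Cauchy–Schwarz, $\mathbb E[\chi q^2]\ge\frac12\mathbb Eq^2$.

Apply this to $q=1$, to $q=\langle e,\zeta\rangle$ with $\|e\|=1$, and to $q=\zeta^\top S\zeta$. Given $m$, the last two have variances $1$ and at least $2\|S\|_F^2$. ∎

**Lemma 10 (Value iteration).** *If $(1-e)P^*\preceq P\preceq(1+e)P^*$ with $e\in[0,1]$, then $\mathcal R(P)$ satisfies the same bounds with $e$ replaced by $(1-1/\|P^*\|)e$.*

*Consequently, if $\|\hat{\mathcal F}-\mathcal F\|\le\eta\le c$, the warm-up gives $\|K_1-K^*\|+\|\hat H-H^*\|\lesssim\eta+\rho^h$.*

*Proof.* The map $\mathcal R$ is monotone and concave, and $\mathcal R(0)=Q\succeq P^*/\|P^*\|$. Hence $\mathcal R(P)\succeq(1-e)P^*+eQ$. Using $K^*$ in the minimum that defines $\mathcal R$ gives
$$\mathcal R(P)\preceq P^*+e\mathcal L_{K^*}(P^*)\preceq P^*+e(P^*-Q).$$
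This proves the first claim.

The Schur complement is Lipschitz on bounded matrices whose $uu$ block is at least $I/2$. So, for $0\preceq P\preceq2P^*$, replacing $\mathcal F$ by $\hat{\mathcal F}$ changes $\mathcal R(P)$ by at most $C\eta$. The relative errors of the iterates therefore satisfy $e_0=1$ and $e_{j+1}\le(1-1/\kappa)e_j+C\eta\le1$. Thus $\|\hat P_0-P^*\|\lesssim\eta+\rho^h$, and the bounds on $\hat H$ and $K_1$ follow. ∎

### A.2 Proof of Theorem 2

Let $\chi$ indicate that a sample is kept. The feature $\phi=\chi\zeta\zeta^\top$ has norm $O(d)$. By Lemma 9, its second-moment operator on symmetric matrices is at least $I/2$. By Hoeffding's inequality applied entrywise, the empirical operator is at least $I/4$ w.o.p.

Define the residual
$$E=x'x'^\top\mathbb 1\{\|x'\|\le N^{1/p}\}-\mathbb E[x'x'^\top\mid\zeta].$$
Here $\mathbb E[x'x'^\top\mid\zeta]-I=\mathbb E[D\zeta\zeta^\top D^\top\mid\zeta]$ is linear in $\zeta\zeta^\top$, and its adjoint is the target map. It therefore suffices to bound the empirical mean of $E\otimes\phi$.

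When $\chi=1$, we have $\mathbb E[\|x'\|^p\mid\zeta]=\tilde O(1)$. Each entry of $E\otimes\phi$ thus has absolute value $\tilde O(N^{2/p})$, mean $\tilde O(N^{-a})$ and second moment $\tilde O(N^{4/p-1})$. By Bernstein's inequality, its empirical mean is $\tilde O(N^{-a})$ w.o.p. A union bound over the entries completes the proof. ∎

## Appendix B. Analysis of Probing

In this appendix, $G=G_K(P)$.

### B.1 Proof of Theorem 3

**The accepted states.** Write $x=m+g$ as in Lemma 8. First apply only the exponential factor of the acceptance rule. Gaussian integration and Jensen's inequality show that a state passes with probability
$$\alpha=\sigma^{d_x}\,\mathbb Ee^{-(1-\sigma^2)\|m\|^2/2}\ge(\sigma e^{-\kappa^2})^{d_x}.$$
If $\sigma<1$, the choice of $\sigma$ gives $\alpha\ge8\bar n/N$. If $\sigma=1$, then $\alpha=1$, and the same bound holds because $\bar n/N=\tilde O(N^{-1/2})$.

Given that the state passes, $x/\sigma$ has the law of $\sigma m'+g$, with $m'$ independent of $g$. The law of $m'$ is that of $m$ reweighted by a nonincreasing function of $\|m\|$. Hence $\mathbb E\|m'\|^2\le\mathbb E\|m\|^2$, and Lemma 9 applies to $x/\sigma$.

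It follows that the full acceptance probability is at least $2\bar n/N$. The accepted states are i.i.d., with second moment at least $\sigma^2I/4$ and with $\|x/\sigma\|^2\le C_0d_x$. We also have $T^{1/8}\le n\le\bar n$. By the Chernoff and Hoeffding bounds, w.o.p. there are $n$ probes and
$$S:=\sum xx^\top\succeq n\sigma^2I/8.\tag{7}$$

**The error.** By (6), $\mathbb E[Z\mid x]=Gx$. Put $\xi=F_Kx+sB\nu$. Then
$$\|x'\|_P^2-\operatorname{tr}P=\|\xi\|_P^2+2\xi^\top Pw+(\|w\|_P^2-\operatorname{tr}P).$$
Given $(x,\nu)$, this has second moment at most $C(\|x\|^2+s^2\|\nu\|^2)^2+Cd_x$. Since $\|x\|^2\le C_0r$, $s^2=r/d_u$ and $r^2\ge d_x$, we obtain
$$\mathbb E[\|Z\|^2\mid x]\lesssim s^{-2}d_ur^2=d_u^2r.$$
Given the probed states, the errors $Z-Gx$ are independent and centered. Hence
$$\mathbb E\big[(\hat G-G)^\top(\hat G-G)\mid\text{states}\big]\preceq Cd_u^2r\,S^{-1}.$$
Using (7), $r=\sigma^2d_x$ and $\operatorname{tr}\Sigma^*\le\kappa d_x$, we get
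$$\mathbb E\min\{1,\|\hat G-G\|_\Sigma^2\}\lesssim d_u^2d_x^2/n\le d_ud_x\sqrt{r/M}.$$
The total price is at most $nr\lesssim d_ud_x\sqrt{rM}$.

**The value of $r$.** It remains to show that $r\lesssim r_M$. Since $N=M/(2h)$ and $d_x^{1/d_x}\le2$,
$$r\lesssim\max\big\{\sqrt{d_x},\ d_x(h^2d_u^2/M)^{1/d_x}\big\}.$$
If $\Lambda\le8d_x^2$, then $h^{2/d_x}=O(1)$ and we are done. Otherwise, $h^2d_u^2/M\le T^{-1/8}\le e^{-d_x^2}$, so the second term of the maximum is at most $1$. ∎

### B.2 Proof of Theorem 4

Put $b=1+2/d_x$. By (2),
$$\beta\ge\tfrac12,\qquad (1-\beta)\Big(\frac1{2a}+\frac1b\Big)\le1.\tag{8}$$

**The price.** Since $L_J\lesssim\varepsilon^{-1/(p-2)}$, we have $n_j\le n_J\lesssim\varepsilon^{-1/a}$. By (8), $n_J/N\lesssim N^{-(1-\beta)/b}$. In particular, $\sigma_j\le1$ for large $T$. Also $q_j\le1$ by definition.

The density $f$ of $\mu_K$ is at most $1$, so level $j$ makes $O(n_j)$ probes in expectation. Its expected price is at most a constant times
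$$n_j\sigma_j^2\le L_j^{2-p}\varepsilon^{-2}+N(n_J/N)^b\lesssim N^{1-\beta}+N^\beta\lesssim N^\beta.$$
There are $O(\Lambda)$ levels.

**The density estimate.** By Lemma 8 and Jensen's inequality, $f\ge f_0$ on $\mathbb B$. The kernel in step 1 is the inverse Fourier transform of the indicator of $[-\Lambda,\Lambda]^{d_x}$. The characteristic function of $\mu_K$ is at most $e^{-\|\omega\|^2/2}$ in modulus. The kernel average therefore has bias at most $e^{-c\Lambda^2}$.

The kernel is bounded by $\Lambda^{d_x}$, and clipping at $f_0$ only reduces the error on $\mathbb B$. Thus
$$\mathbb E\big(f(x)/\hat f(x)-1\big)^2\lesssim\Lambda^{2d_x}/N'\qquad\text{for }x\in\mathbb B.\tag{9}$$

**Moments at one level.** Fix $\bar x\in\mathbb B$, and put $\xi=F_K\bar x+B\nu$. Then $y_j=\xi+e_j$ and $y_{j+1}=\xi+e_{j+1}$. The pair $(e_j,e_{j+1})$ is independent of $(\xi,\nu)$, and $e_k\sim\mathcal N(0,L_k^2I)$.

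In particular, the law of $(\nu,y_k)$ given $\bar x$ is the same whether $y_k$ is formed at level $k-1$ or at level $k$. We may therefore define
$$\Psi_k(\bar x)=\mathbb E[W_k(y_k)\,\nu\mid\bar x].$$
As in (6), $\Psi_0(\bar x)=2G\bar x$.

W.o.p., $8\kappa\|e_k\|^2\le\Lambda^2L_k^2$ for both $k\in\{j,j+1\}$. On this event, for $k\ge1$ and large $T$,
$$W_k(y_k)\le\big(4\kappa\|\xi\|^2-\Lambda^2L_k^2/2\big)_+\le4\kappa\|\xi\|^2\,\mathbb 1\{\|\xi\|\ge L_k\}.$$
On the same event,
$$|U_j|\le\big|\|y_j\|_P^2-\|y_{j+1}\|_P^2\big|+\Lambda^2L_{j+1}^2\lesssim\Lambda^2L_j(\|\xi\|+L_j).$$
Moreover, for $j\ge1$, we have $U_j=0$ on this event unless $\|\xi\|\ge L_j$.

Off the event, we still have $W_k\lesssim\|\xi\|^2+\|e_k\|^2$, and the first bound on $|U_j|$ is still at most linear in $\|\xi\|$. The event is independent of $(\xi,\nu)$, and $L_k\le T^C$. Its complement therefore contributes at most $e^{-c\Lambda^2}$ to the moments below.

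The moment assumption gives $\mathbb E[\|\xi\|^2\mathbb 1\{\|\xi\|\ge L\}(1+\|\nu\|^2)]\lesssim L^{2-p}$. Hence
$$\|\Psi_k(\bar x)\|\lesssim L_k^{2-p},\qquad \mathbb E[U_j^2\|\nu\|^2\mid\bar x]\lesssim\Lambda^4L_j^{4-p}.\tag{10}$$

**Bias and variance.** Let $\bar x$ be uniform on $\mathbb B$, so that $\mathbb E\bar x\bar x^\top=I/(d_x+2)$. A change of variables gives
$$\mathbb E[\hat G\mid\hat f]=\frac{d_x+2}2\sum_{j=0}^J\mathbb E_{\bar x}\Big[\frac{f(\sigma_j\bar x)}{\hat f(\sigma_j\bar x)}\big(\Psi_j(\bar x)-\Psi_{j+1}(\bar x)\big)\bar x^\top\Big].$$
If the ratios $f/\hat f$ are replaced by $1$, the sum telescopes to $G+O(L_{J+1}^{2-p})=G+O(\varepsilon)$. By (9) and (10), this replacement has mean squared effect at most $C\Lambda^C/N\le C\Lambda^C\varepsilon^2$.

Given $\hat f$, the samples are independent. By (10), level $j$ contributes variance at most
$$\frac{C\Lambda^4L_j^{4-p}}{N'q_j\sigma_j^{d_x}}=\frac{C\Lambda^4\varepsilon^2N}{N'}\lesssim\Lambda^5\varepsilon^2.$$
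Therefore $M\,\mathbb E\|\hat G-G\|_\Sigma^2\lesssim\Lambda^CM\varepsilon^2\lesssim\Lambda^CM^\beta$. ∎

## Appendix C. Proof of the Upper Bounds

Let $M_i=2N_ih$. Every epoch that starts by time $T$ has $M_i\le2T$, and there are $O(\Lambda)$ such epochs.

**Proposition 11.** *If the probing routine is Algorithm 1 or 2 and has budget $\mathcal C$, then*
$$\mathrm{Reg}_T\lesssim\sum_i\mathcal C(M_i)+\tilde O(T^{1/4}+T^{1-2a}).$$

*Proof.* Call $\sum_t\|u_t-K^*x_t\|^2$ the *loss*. By (4), it suffices to bound its expectation.

**Step 1: A reference run.** On ideal samples, Theorem 2 and Lemmas 8 and 10 give, w.o.p.,
$$\|K_1-K^*\|+\|\hat H-H^*\|=\tilde O(T^{-a/4}),\qquad \|\hat P_i-P_{K_i}\|=\tilde O(N_i^{-a}).\tag{11}$$
The second bound requires that $K_i$ be stable.

Define a *reference run* that uses the same randomness as the algorithm but has no fallback. Whenever an estimate violates (11), the reference run replaces it by its exact value, $(K^*,H^*)$ or $P_{K_i}$. It also completes its last epoch.

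In this run, $\|K_i-K^*\|\le2T^{-a/8}$ for all $i\ge1$. So $P_{K_0}$ is a certificate during the warm-up, and $P^*$ is a certificate at all later times. Each input perturbation is conditionally centered and has second moment at most $d$. With $P$ the current certificate,
$$\mathbb E\big[\|x_{t+1}\|_P^2\mid\text{past}\big]\le\rho\|x_t\|_P^2+Cd.$$
The certificate changes only once. Hence, for every $t$ and $j$,
$$\mathbb E\big[\|x_{t+j}\|^2\mid\text{past at time }t\big]\lesssim\rho^j\|x_t\|^2+d,\qquad \mathbb E\|x_t\|^2\lesssim d.\tag{12}$$

By (12) and part 3 of Lemma 8, we can couple the samples of the reference run, one at a time, with ideal samples. The coupling fails with probability at most $CT\rho^{(h-1)/2}\sqrt d$, which is negligible.

The prices and the gains are functions of the samples and the algorithm's coins, and they are bounded by $T^C$. We may therefore compute their expectations with ideal samples, at an additive error of $e^{-c\Lambda^2}$. Also, the event that the reference run makes a replacement is negligible.

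**Step 2: The errors of the gains.** Write $\Delta_i=K_i-K^*$ and $e_i=\mathbb E\|\Delta_i\|_\Sigma^2$. By (5),
$$K'-K^*=(I-\hat H^{-1}H^*)\Delta_i-\hat H^{-1}G_{K_i}(\hat P_i-P^*)-\hat H^{-1}\big(\hat G_i-G_{K_i}(\hat P_i)\big).$$
By (11) and Lemma 8, $\|\hat P_i-P^*\|\le\tilde O(N_i^{-a})+C\|\Delta_i\|^2$. In particular, $I/2\preceq\hat P_i\preceq2\kappa I$, and
$$\|K'-K^*\|_\Sigma\le\tilde O(T^{-a/8})\|\Delta_i\|_\Sigma+\tilde O(N_i^{-a})+C\|\hat G_i-G_{K_i}(\hat P_i)\|_\Sigma.$$
If $K'$ is rejected, then
$$\|K'-K^*\|_\Sigma\ge T^{-a/8}/2\ge\|K_1-K^*\|_\Sigma.$$
Thus $\|\Delta_{i+1}\|_\Sigma\le\min\{1,\|K'-K^*\|_\Sigma\}$ in both cases. It follows that
$$e_{i+1}\le e_i/4+\tilde O(N_i^{-2a})+C\,\mathcal C(M_i)/M_i.$$
Multiply by $M_{i+1}=2M_i$ and sum over $i$. Since $M_1e_1=\tilde O(T^{1/4})$,
$$\sum_iM_ie_i\lesssim\sum_i\mathcal C(M_i)+\tilde O(T^{1/4}+T^{1-2a}).\tag{13}$$

**Step 3: The loss of the reference run.** By (12), the warm-up has expected loss $\tilde O(T^{1/4})$.

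In epoch $i$, write $u_t=K_ix_t+\eta_t$, and put $V=(I-\mathcal L_{K_i})^{-1}(\Delta_i^\top\Delta_i)$. By Lemma 8, $0\preceq V\preceq CI$ and
$$\operatorname{tr}V=\operatorname{tr}(\Delta_i\Sigma_{K_i}\Delta_i^\top)\le2\|\Delta_i\|_\Sigma^2.$$
Since $\eta_t$ is conditionally centered,
$$\mathbb E\big[\|x_{t+1}\|_V^2\mid\text{past}\big]\le\|x_t\|_V^2-\|\Delta_ix_t\|^2+\operatorname{tr}V+C\,\mathbb E\big[\|\eta_t\|^2\mid\text{past}\big].$$
Sum this over the epoch, and note that $\mathbb E\sum_t\|\eta_t\|^2$ is the expected total price. The expected loss of the epoch is then at most $C(M_ie_i+\mathcal C(M_i)+d)$. By (13), the reference run satisfies the claimed bound.

**Step 4: The actual run.** Let $\theta=\tau+\ell$. If $\theta\le T$, the expected loss from time $\theta$ on, given the past, is at most $C\|x_\theta\|^2+CTd$.

Let $\mathcal B$ be the event that the actual run computes an estimate violating (11) by time $\min\{\theta,T\}$. The first such violation also occurs in the reference run, so $\mathcal B$ is negligible.

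*Off $\mathcal B$,* the two runs agree until time $\min\{\theta,T\}$. In the reference run, (12) gives
$$\mathbb P(\tau\le T)\lesssim d/T^3,\qquad \mathbb E\big[\|x_\tau\|^2\mathbb 1\{\tau\le T\}\big]\lesssim Td.$$
Apply (12) at time $\tau$, and use $\rho^\ell\le T^{-2}$. The fallback adds expected loss at most
$$C\rho^\ell Td+CTd\cdot d/T^3=O(1).$$

*On $\mathcal B$,* we use only that all gains are bounded and all perturbations are Gaussian with second moment at most $d$. This gives
$$\mathbb E[\|x_{t+1}\|^p\mid\text{past}]^{1/p}\le C(\|x_t\|+\sqrt d).$$
Each state up to time $\min\{\theta,T\}$ comes at most $\ell+1$ steps after a state of norm at most $T^2$. Since $\ell=O(\Lambda)$, the maximum $X$ of their norms satisfies $\mathbb EX^p\le T^C$. The event $\mathcal B$ is determined by time $\min\{\theta,T\}$. By Hölder's inequality, its contribution to the expected loss is at most $T^C\,\mathbb P(\mathcal B)^{1-2/p}\le1$. ∎

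**Upper bound in Theorem 5.** Here $a=1/2$. By Theorem 3, $\mathcal C(M)=Cd_ud_x\sqrt{r_MM}$. When $M$ doubles, $r_MM$ grows by a factor between $\sqrt2$ and $2$. For $d_x\ge2$ this follows from (2). For $d_x=1$ it holds because $r_M=1$ once $M\ge d_u^2$. The sum over epochs is therefore $O(d_ud_x\sqrt{r_TT})$, which dominates $\tilde O(T^{1/4})$. ∎

**Upper bound in Theorem 6.** Apply Theorem 4 and Proposition 11. By (8), $1-2a\le\beta$. The threshold on $p$ comes from solving $\frac p{2(p-2)}+\frac{d_x}{d_x+2}\le2$. ∎

## Appendix D. Proof of the Lower Bounds

In Sections D.1 and D.2, all constants are universal.

### D.1 The hard systems

Let $k=d_ud_x$. Fix $\gamma\in(0,1]$ and $\delta>0$ with $\delta^2k\le1/4$. Put $L=\gamma^{-1/p}$ and $\lambda=\gamma L^2/4\le1/4$.

For $G\in\{\pm\delta\}^{d_u\times d_x}$, take $Q=I$, $R=I$, $K_0=0$ and
$$F=\epsilon L\,v\psi^\top,\qquad \psi\sim\mathcal N(0,\Omega_G/4),\qquad \Omega_G=\begin{pmatrix}I&G^\top\\G&I\end{pmatrix}.$$
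Here $\epsilon\sim\mathrm{Bernoulli}(\gamma)$, the vector $v$ is uniform on the unit sphere of $\mathbb R^{d_x}$, and $\epsilon,v,\psi$ are independent.

Since $\|G\|\le1/2$, we have $I/2\preceq\Omega_G\preceq3I/2$. Direct computation gives
$$\mathcal F(P)=\lambda\frac{\operatorname{tr}P}{d_x}\Omega_G,\qquad P_{K_0}=\frac I{1-\lambda}\preceq\frac43I,\qquad (\mathbb E\|Fz\|^p)^{1/p}\le\sqrt p\,\|z\|.$$
So these systems lie in $\mathcal S(\kappa,p)$ whenever $\kappa\ge\sqrt p$.

**Lemma 12 (One transition).** *Given $z=(x,u)$, the next state has the law of $\sqrt{1+\epsilon Vv_1^2}\;g$, where $V=L^2z^\top\Omega_Gz/4$ and $g\sim\mathcal N(0,I)$ is independent of $(\epsilon,v)$.*

*Let $\mathrm{KL}_{ij}(z)$ be the divergence from this law to the one obtained by flipping the sign of $G_{ij}$. Then*
$$\sum_{i,j}\mathrm{KL}_{ij}(z)\lesssim\gamma\delta^2\varphi(z),\qquad \varphi(z):=\frac{\|u\|^2\|x\|^2}{\|z\|^4+d_x/L^4}.$$

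*Proof.* Given $\epsilon=1$, the next state is $\sqrt V\,g_0v+w$ with $g_0\sim\mathcal N(0,1)$. It is spherically symmetric, and its squared norm has the law of
$$\|g\|^2+Vg_1^2=\|g\|^2\big(1+Vg_1^2/\|g\|^2\big).$$
The norm and the direction of $g$ are independent. This proves the first claim.

For the second claim, assume $z\ne0$, and let $V'$ be the value of $V$ after the flip. Then $|V-V'|=L^2\delta|u_ix_j|$. Both $V$ and $V'$ lie in $[L^2\|z\|^2/8,\,3L^2\|z\|^2/8]$. We use the bound
$$\mathrm{KL}\big(\mathcal N(0,sI_n)\,\|\,\mathcal N(0,s'I_n)\big)\lesssim n(s/s'-1)^2\qquad\text{for }s/s'\in[1/3,3].$$

Revealing extra variables can only increase the divergence. Revealing $\epsilon$, and the scalar $\sqrt V\,g_0$ when $\epsilon=1$, gives $\mathrm{KL}_{ij}\lesssim\gamma(V-V')^2/V^2$. Revealing $\epsilon$ and $v_1$ in the representation of the first claim gives
$$\mathrm{KL}_{ij}\lesssim\gamma d_x(V-V')^2\,\mathbb Ev_1^4\lesssim\gamma(V-V')^2/d_x.$$
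Hence $\mathrm{KL}_{ij}\lesssim\gamma(V-V')^2/(V^2+d_x)$. Summing over $i,j$ proves the claim. ∎

### D.2 From information to regret

**Lemma 13.** *Let $S=T\gamma^{2-4/p}\delta^2k$ and*
$$\Phi=\min\Big\{\frac{SL^2}{\sqrt{d_x}},\ \inf_{r>0}\Big[T\Big(\frac{er}{d_x}\Big)^{d_x/2}+\frac Sr\Big]\Big\}.$$
*If $T\ge Cd_x$ and $\gamma\delta^2\Phi\le ck$, then $\mathrm{Reg}_T^*\ge cS-Cd_x$.*

*Proof.* Fix an algorithm. We may assume that its expected cost is finite for every $G$.

**Finite-horizon control.** Let $P_{T+1}=0$ and $P_t=\mathcal R(P_{t+1})$. Put $m_t=\lambda\operatorname{tr}P_{t+1}/d_x$ and $\omega_t=m_t/(1+m_t)$. The optimal gain at time $t$ is $-\omega_tG$, and
$$P_t=(1+m_t)I-m_t\omega_tG^\top G.$$
We have $I\preceq P_t\preceq\frac43I$ for $t\le T$, and hence $\omega_t\in[\frac34\lambda,\frac43\lambda]$ for $t<T$. All the matrices $G$ have the same Frobenius norm, so the numbers $\omega_t$ do not depend on $G$.

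Completing the square, the expected total cost equals
$$\sum_{t=1}^T\operatorname{tr}P_{t+1}+\mathbb E\sum_{t=1}^T(1+m_t)\|u_t+\omega_tGx_t\|^2.\tag{14}$$
By Lemma 10, the first sum is at least $TJ^*-Cd_x$. So it suffices to show that
$$\mathcal D_G:=\mathbb E_G\sum_t\|u_t+\omega_tGx_t\|^2$$
exceeds $c_1S$ for some $G$, where $c_1$ is a small constant. Suppose instead that $\mathcal D_G\le c_1S$ for every $G$.

**The trajectory carries little information.** Since $S\le T$, (14) shows that the expected total cost is $O(Td_x)$. Each $x_t$ is spherically symmetric, so $\mathbb E\|Gx_t\|^2=\delta^2k\,\mathbb E\|x_t\|^2/d_x$. Therefore
$$\mathbb E\sum_t\|u_t\|^2\le2\mathcal D_G+2\sum_t\omega_t^2\,\mathbb E\|Gx_t\|^2\lesssim S.$$

By Lemma 12, we may generate the trajectory so that, for $t\ge2$, the state $x_t$ is $g_t$ times a scalar that is at least $1$. Here the $g_t$ are i.i.d. $\mathcal N(0,I)$. The Chernoff bound for $\chi^2$ variables then gives
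$$\mathbb P(\|x_t\|^2\le r)\le(er/d_x)^{d_x/2}.$$
We have $\varphi(z_1)=0$. For every $z$ and $r>0$,
$$\varphi(z)\le\frac{L^2\|u\|^2}{\sqrt{d_x}},\qquad \varphi(z)\le\mathbb 1\{\|x\|^2\le r\}+\frac{\|u\|^2}r.$$
Hence $\mathbb E\sum_t\varphi(z_t)\lesssim\Phi$.

Let $\mathbb P_G$ be the law of the trajectory, and let $G^{ij}$ be $G$ with entry $(i,j)$ flipped. By the chain rule and Lemma 12, for $c$ small enough,
$$\frac1k\sum_{i,j}\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G^{ij}})\le\frac{C\gamma\delta^2\Phi}k\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation between neighbours is at most $1/2$. Any test between two neighbours has average error at least $(1-\mathrm{TV})/2$. So, for uniformly random $G$, every estimator gets an expected fraction of at least $1/4$ of the signs wrong. This is Assouad's argument.

**Small regret would reveal the signs.** Let $\hat G$ minimize $\sum_{t=2}^{T-1}\|u_t+\omega_t\hat Gx_t\|^2$. It is a function of the trajectory, because the $\omega_t$ are known. Least squares is an orthogonal projection, so
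$$\sum_{t=2}^{T-1}\omega_t^2\|(\hat G-G)x_t\|^2\le\sum_{t=2}^{T-1}\|u_t+\omega_tGx_t\|^2.$$
Since $T\ge Cd_x$, with probability at least $0.99$ we have
$$\sum_{t=2}^{T-1}x_tx_t^\top\succeq\sum_{t=2}^{T-1}g_tg_t^\top\succeq\frac T2I.$$
Each wrong sign contributes at least $\delta^2$ to $\|\hat G-G\|_F^2$. The expected fraction of wrong signs is therefore at most
$$0.01+\frac{C\mathcal D_G}{\lambda^2T\delta^2k}\le0.01+Cc_1.$$
For small $c_1$ this is below $1/4$, a contradiction. ∎

### D.3 Lower bounds in Theorems 5 and 6

**Theorem 5.** Take $\gamma=L=1$ and
$$r=\max\big\{\sqrt{d_x},\ (d_x/e)(d_u^2/T)^{1/d_x}\big\},\qquad \delta^2=c_0\sqrt{r/T},$$
where $c_0$ is a small universal constant. Then $S=c_0k\sqrt{rT}$. For $T\ge d^C$, we have $r_T/e\le r\le d_x$ and $\delta^2k\le1/4$.

If $r=\sqrt{d_x}$, the first term in $\Phi$ gives $\delta^2\Phi\le\delta^2S/r=c_0^2k$. Otherwise, the second term gives
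$$\delta^2\Phi\le\delta^2\big(d_u\sqrt T+S/r\big)=c_0d_u\sqrt r+c_0^2k\le2c_0k.$$
In both cases Lemma 13 applies, and $\mathrm{Reg}_T^*\ge c\,d_ud_x\sqrt{r_TT}$. ∎

**Theorem 6.** The preceding argument holds for every $p>2$ and gives $\mathrm{Reg}_T^*\ge c\sqrt T$. Suppose now that $\beta>1/2$. Then $p<4$, and with $a=1-2/p$ and $b=1+2/d_x$ we have $1-\beta=2ab/(2a+b)$.

Take $\delta^2=1/(4k)$ and $\gamma=c_0T^{-b/(2a+b)}$. Then
$$S=T\gamma^{2a}/4=c_0^{2a}T^\beta/4.$$
Choosing $r=\gamma^{4a/(d_x+2)}$ in $\Phi$ gives $\Phi\lesssim T\gamma^{2a/b}$. Hence
$$\gamma\delta^2\Phi\lesssim T\gamma^{(2a+b)/b}=c_0^{(2a+b)/b}.$$
For small $c_0$, Lemma 13 gives $\mathrm{Reg}_T^*\ge cT^\beta$. ∎

### D.4 Proof of Theorem 7

If $B_t\sim\mathcal N(\pm1,1)$, the gain $K=\mp2/3$ gives $\mathbb E(4/3+B_tK)^2=8/9<1$. So both systems are mean-square stabilizable, and $J^*$ is finite for each.

Fix an algorithm, and let $\mathbb P_\pm^t$ be the two laws of the history up to $x_t$. Define
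$$S_t=\int x_t^2\,\sqrt{d\mathbb P_+^t\,d\mathbb P_-^t}\ \le\ \tfrac12\big(\mathbb E_+x_t^2+\mathbb E_-x_t^2\big).$$
Given $(x,u)$, the two transition laws are $\mathcal N(\frac43x\pm u,\,u^2+1)$. The geometric mean of their densities is the density of $\mathcal N(\frac43x,\,u^2+1)$ multiplied by
$$\exp\Big(-\frac{u^2}{2(u^2+1)}\Big)\ge e^{-1/2}.$$
The algorithm uses the same rule for choosing inputs under both systems. Therefore $S_2\ge e^{-1/2}$ and
$$S_{t+1}\ge\tfrac{16}9e^{-1/2}S_t\ge1.07\,S_t.$$
On one of the two systems, the expected cost at time $T$ alone is at least $e^{-1/2}\,1.07^{T-2}$. Subtracting $TJ^*$ proves the theorem. ∎
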